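# Bump boundary consistency through elementary inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature bumps are regions of a sample space where a functional of the density derivatives has a given sign. The main theorem of Chacón and Fernández Serrano states an almost sure Hausdorff rate for the Gaussian kernel estimator of their boundaries. We give a short, self-contained proof of that rate. One application of Jensen's inequality replaces empirical process theory, and one minimization over a ball replaces the stability theory of solution manifolds. The theorem is false as printed, even for the normal density, because it omits a separation hypothesis. We prove it with that hypothesis restored, and without it on bounded windows. For continuous functionals, we recover the printed global rate whenever the estimator is consistent at all. Our smoothness and bandwidth conditions are weaker than the original ones.

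*Keywords:* bump hunting, Hausdorff distance, kernel density derivative estimation, level sets.

*2020 MSC:* 62G05 (Primary), 62G20, 60D05.

## 1. Introduction

Curvature-based bump hunting describes a probability density function (pdf) $f$ by the regions where its graph bends in a prescribed way. Their boundaries are zero sets of functions such as $f''$, $\Delta f$ or $\det \mathrm D^2f$. One estimates them by substituting a kernel density estimator (KDE) for $f$.

Take the standard normal pdf, whose concave bump is $[-1,1]$. With a suitable bandwidth, the KDE has inflection points near $\pm1$, and we want to know how near. It also has a tiny concave bump around the largest observation, far from the true one. A consistency theorem must measure the first effect and exclude the second.

### 1.1. Goals

We seek a proof from first principles of the main result of Chacón and Fernández Serrano [2, Theorem 3]. The original proof imports a uniform rate for KDE derivatives [1] and a manifold stability theorem [3]. It also has to estimate derivatives of one order more than the functional contains. We need none of these three steps.

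*Contributions.* This paper provides:

- A direct proof of the uniform rate on $\mathbb R^d$ for Gaussian KDE derivatives, with no grid, covering number, symmetrization or tail condition.
- A proof of the Hausdorff rate that never differentiates the estimated curvature.
- Two counterexamples to the printed statement and, for bounded boundaries, a necessary and sufficient condition for its conclusion.

### 1.2. Related work

In 1954, Salem and Zygmund bounded the supremum of a random trigonometric polynomial by integrating an exponential moment over its domain [14]. Our Lemma 2 adapts that idea. In 1979, Ekeland surveyed the technique of minimizing a function plus a multiple of a distance [6]. Its consequence known as the decrease principle [4] is the first half of our Lemma 3.

Concave bumps go back to Good and Gaskins in 1980 [10]. In 2006, Cuevas, González-Manteiga and Rodríguez-Casal bounded the Hausdorff error of level set boundaries by the uniform error alone [5]. The sign-change argument in the second half of Lemma 3 follows their approach. In 2022, Chen treated systems of equations [3], and [2] applied his theorem to curvature.

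The standard uniform KDE rates, by Giné and Guillou in 2002 [9] and Einmahl and Mason in 2005 [7], rest on Vapnik–Chervonenkis (VC) classes and Talagrand's inequality. The 2016 version for derivatives by Arias-Castro, Mason and Pelletier [1] belongs to this line. Grid arguments, as in [11], need a tail condition to reach all of $\mathbb R^d$. In 2026, Portier gave an elementary treatment of the univariate KDE through symmetrization and shatter coefficients [13]. Lastly, spurious tail features are a known phenomenon: Geshkovski, Rigollet and Sun count the tail modes for normal data [8].

### 1.3. Outline

Section 2 fixes the setting and explains the correction. Section 3 states three lemmas and the main theorem. Section 4 applies it to curvature functionals, and Section 5 discusses its scope. All proofs are in Appendix A.

## 2. Methods

Let $X_1,X_2,\dots$ be independent with pdf $f$ on $\mathbb R^d$. Let $K_h$ be the $\mathcal N(0,h^2I)$ density, and put

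$$\hat f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h=K_h*f .$$

Fix multi-indices $\beta_1,\dots,\beta_m$ of order at most $\ell$, and write $Jp=(\partial^{\beta_1}p,\dots,\partial^{\beta_m}p)$. Given $\varphi:\mathbb R^m\to\mathbb R$, the true and estimated curvatures and bump boundaries are

$$\Psi=\varphi\circ Jf,\qquad \Psi_n=\varphi\circ J\hat f_{n,h},\qquad M=\{\Psi=0\},\qquad M_n=\{\Psi_n=0\}.$$

For sets $S,T$, write $S\oplus\delta=\{x:d(x,S)\le\delta\}$ and

$$\operatorname{Haus}(S,T)=\max\Big\{\sup_{x\in S}d(x,T),\ \sup_{x\in T}d(x,S)\Big\}.$$

Empty suprema are $0$ and empty infima are $\infty$.

### 2.1. Hypotheses

We assume the following throughout.

- **(H1)** For some $r\in\{1,2,\dots,\infty\}$, $f\in\mathcal C^{\ell+r}(\mathbb R^d)$, with bounded partial derivatives of orders $0$ to $\ell+r$.
- **(H2)** $h=h_n\to0$ and $n^{-1}h^{-(d+2\ell)}\log n\to0$.
- **(H3)** For some $\delta>0$, with $N=M\oplus\delta$, the function $\varphi$ is $\mathcal C^1$ on an open set $U\supset Jf(N)$.
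- **(H4)** For some $\lambda>0$, $\|\nabla\Psi\|>\lambda$ on $N$.

Theorem 3 of [2] assumes these and three more conditions:

- $n^{-1}h^{-(d+2\ell+2)}\log n\to0$.
- $U\supset J\hat f_{n,h}(N)$ almost surely (a.s.).
- If $r=1$, the derivatives of $f$ of order $\ell+1$ are uniformly continuous.

Its conclusion is

$$\operatorname{Haus}(M_n,M)=O(\varepsilon_n)\ \text{ a.s.},\qquad \varepsilon_n=h^{\min\{r,2\}}+\sqrt{\frac{\log n}{nh^{d+2\ell}}}\,. \tag{1}$$

### 2.2. Separation

Chen's theorem requires $\Psi$ to stay away from zero outside $N$ [3, Assumption (F), part B]. This is the case $\Theta=\mathbb R^d$ of

$$\inf_{x\in\Theta\setminus N}|\Psi(x)|>0 . \tag{2}$$

That requirement is missing from the restatement in [2, Theorem 2]. The proof in [2] also uses continuity of $\varphi$ beyond $U$ when it asserts that $\Psi_n\to\Psi$ uniformly on $\mathbb R^d$. Both omissions matter.

**Proposition 1.** *Let $f$ be the standard normal pdf and $h=(n^{-1}\log n)^{1/9}$. Each case below satisfies all the hypotheses of [2, Theorem 3] and violates (1).*

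*(a) Let $d=1$ and $\Psi=f''$. Then $\varphi$ is continuous, but $\operatorname{Haus}(M_n,M)\to\infty$ in probability.*

*(b) Let $d=2$ and $\Psi=\partial_1f/f$. Then (2) holds with $\Theta=\mathbb R^2$, but $\sup_{x\in M}d(x,M_n)$ does not tend to zero in probability.*

So no proof of the printed statement exists. Theorem 1 gives what holds under its hypotheses alone, and gives (1) once the two omissions are repaired.

## 3. Asymptotics

We first bound $J\hat f_{n,h}-Jf$ in the supremum norm $\|\cdot\|_\infty$ over $\mathbb R^d$, and then pass to zero sets.

### 3.1. Bias analysis

The first lemma is the usual Taylor estimate.

**Lemma 1.** *Under (H1), $\|\partial^\beta f_h-\partial^\beta f\|_\infty=O(h^{\min\{r,2\}})$ for $|\beta|\le\ell$.*

### 3.2. Stochastic error analysis

A Gaussian kernel is the convolution of two narrower ones. Every derivative of the stochastic error, at every point, is therefore a weighted integral of one random function: the error of the narrower KDE. Jensen's inequality bounds all these integrals at once.

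**Lemma 2.** *Let $f$ be a bounded pdf and $\beta$ a multi-index. There is a constant $C$ such that, whenever $n\ge3$ and $nh^d\ge\log n$,*

$$\mathbb P\left(\|\partial^\beta\hat f_{n,h}-\partial^\beta f_h\|_\infty>C\sqrt{\frac{\log n}{nh^{d+2|\beta|}}}\right)\le\frac1{n^2}.$$

### 3.3. Total error analysis

Under (H2), eventually $h\le1$ and $nh^d\ge\log n$. Lemmas 1 and 2 and the Borel–Cantelli lemma then give a constant $C_0>0$ such that

$$\sup_{x\in\mathbb R^d}\|J\hat f_{n,h}(x)-Jf(x)\|\le C_0\varepsilon_n\quad\text{for all large }n,\text{ a.s.} \tag{3}$$

Note that $\varepsilon_n\to0$.

### 3.4. Manifold stability

A single statement about a ball controls both halves of the Hausdorff distance.

**Lemma 3.** *Let $B$ be the closed ball with centre $x$ and radius $\rho>0$. Let $\Psi$ be any function that is $\mathcal C^1$ near $B$, with $\|\nabla\Psi\|>\lambda>0$ on $B$.*

*(a) There are $y_-,y_+\in B$ with $\Psi(y_-)\le\Psi(x)-\lambda\rho$ and $\Psi(y_+)\ge\Psi(x)+\lambda\rho$.*

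*(b) Let $\tilde\Psi$ be continuous on $B$, with $|\tilde\Psi-\Psi|\le\lambda\rho$ there. If one of $\Psi,\tilde\Psi$ vanishes at $x$, the other vanishes somewhere in $B$.*

The main result follows by taking $\rho$ proportional to $\varepsilon_n$.

**Theorem 1.** *Assume (H1)–(H4).*

*(i) For every compact $\Theta\subset N$,*

$$\sup_{x\in M\cap\Theta}d(x,M_n\cap N)+\sup_{x\in M_n\cap\Theta}d(x,M)=O(\varepsilon_n)\quad\text{a.s.}$$

*In particular, if $M$ is bounded, then $\operatorname{Haus}(M_n\cap N,M)=O(\varepsilon_n)$ a.s.*

*(ii) If $\varphi$ is continuous, then $M$ is bounded and*

$$\operatorname{Haus}(M_n\cap\Theta,M)=O(\varepsilon_n)\quad\text{a.s.}$$

*for every $\Theta\supset N$ satisfying (2). Every bounded $\Theta$ satisfies (2). For $\Theta=\mathbb R^d$, condition (2) is equivalent to $\varphi(0)\neq0$, and the conclusion is (1).*

Even when (2) fails, zeros outside $N$ are the only possible obstruction to (1).

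**Corollary 1.** *Assume (H1)–(H4), and that $M$ is bounded, as it is when $\varphi$ is continuous. For almost every sample sequence, the following are equivalent:*

1. *$\operatorname{Haus}(M_n,M)=O(\varepsilon_n)$.*
2. *$\operatorname{Haus}(M_n,M)\to0$.*
3. *$M_n\subset N$ for all large $n$.*

## 4. Application

**Curvature functionals.** For the Laplacian, the mean curvature and the Hessian determinant, $\varphi$ is smooth everywhere, so (H3) is automatic. An ordered eigenvalue is continuous on symmetric matrices, and smooth on the open set where it is simple. For concave bumps and convex dips, (H3) therefore holds if the relevant eigenvalue of $\mathrm D^2f$ is simple on $N$. No separate study of the estimated eigenvalues, as in [2, Proposition 1], is needed.

Theorem 1(ii) thus gives the rate $\varepsilon_n$ for all these functionals on any bounded window containing $N$. All of them have $\varphi(0)=0$, so none satisfies (2) on $\mathbb R^d$.

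**Choosing the window from the data.** Let $\varphi$ be continuous and $0<\tau<\min_Nf$. Lemmas 1 and 2 with $\beta=0$ show that $\hat f_{n,h}\to f$ uniformly a.s. In particular, $f$ vanishes at infinity, and eventually

$$N\subset\{\hat f_{n,h}\ge\tau\}\subset\{f\ge\tau/2\}.$$

Theorem 1(ii) applies to the first and last sets, both being bounded. Hence

$$\operatorname{Haus}\big(M_n\cap\{\hat f_{n,h}\ge\tau\},M\big)=O(\varepsilon_n)\quad\text{a.s.}$$

In Proposition 1(a), this trimming turns divergence into the rate $(n^{-1}\log n)^{2/9}$.

## 5. Discussion

The probabilistic part of the proof needs only the inequalities of Markov and Jensen and the Borel–Cantelli lemma. The geometric part needs only compactness and one-variable calculus.

Avoiding $\nabla\Psi_n$ also widens the range of bandwidths. For $r=1$, the two terms of $\varepsilon_n$ balance at $h\asymp(n^{-1}\log n)^{1/(d+2\ell+2)}$. This choice satisfies (H2) but is excluded in [2].

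Our proof of Lemma 2 relies on the factorization of the Gaussian kernel, which is the kernel of [2, Theorem 3]. The VC approach remains more general, since it covers other kernels and is uniform in the bandwidth. We do not address the inference results of [2].

## Appendix A. Proofs

### A.1. Consistency

**Proof of Lemma 1.** Let $Z\sim\mathcal N(0,I)$. Since the derivatives of $f$ are bounded,

$$\partial^\beta f_h(x)-\partial^\beta f(x)=\mathbb E\big[\partial^\beta f(x+hZ)-\partial^\beta f(x)\big].$$

If $r=1$, the bracket is $O(h\|Z\|)$ uniformly in $x$. If $r\ge2$, it is $h\langle\nabla\partial^\beta f(x),Z\rangle+O(h^2\|Z\|^2)$ uniformly in $x$, and the linear term has mean zero. ∎

**Proof of Lemma 2.** Let $G=K_{h/\sqrt2}$, so that $K_h=G*G$ and $0\le G\le h^{-d}$. The pdf $g=G*f$ is bounded by $A=\max\{1,\|f\|_\infty\}$. Put

$$t=\sqrt{nh^d\log n},\qquad W(y)=\frac tn\sum_{i=1}^n\big(G(y-X_i)-g(y)\big).$$

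Then $t(\hat f_{n,h}-f_h)=G*W$. As $W$ is bounded, we may differentiate under the integral:

$$t\,\partial^\beta(\hat f_{n,h}-f_h)=(\partial^\beta G)*W. \tag{S1}$$

Fix $y$. The variable $V=(t/n)G(y-X_1)$ lies in $[0,1]$ because $nh^d\ge\log n$. Also,

$$\mathbb EV^2\le(t/n)^2h^{-d}g(y)=g(y)\,n^{-1}\log n.$$

From $e^u\le1+u+u^2$ on $[-1,1]$ we get $\mathbb Ee^{\pm V}\le\exp(\pm\mathbb EV+\mathbb EV^2)$. Since $W(y)$ is a sum of $n$ independent copies of $V-\mathbb EV$,

$$\mathbb E\cosh W(y)\le n^{g(y)}\le1+n^Ag(y),$$

where the last step is the convexity of $u\mapsto n^u$ on $[0,A]$. Thus the nonnegative variable

$$R=\int_{\mathbb R^d}\big(\cosh W(y)-1\big)\,dy$$

has mean at most $n^A$. By Markov's inequality, $R\le n^{A+2}$ with probability at least $1-n^{-2}$. We work on this event.

By scaling, $|\partial^\beta G|=ah^{-|\beta|}w$, where $w$ is a pdf with $w\le bh^{-d}\le bn$, and $a,b>0$ depend only on $\beta$ and $d$. For every $x$, Jensen's inequality gives

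$$\cosh\big((w*|W|)(x)\big)\le1+\big(w*(\cosh W-1)\big)(x)\le1+bnR\le1+bn^{A+3}.$$

Using $u\le\log(2\cosh u)$ and (S1), we conclude that

$$\|\partial^\beta(\hat f_{n,h}-f_h)\|_\infty\le\frac{a\log(2+2bn^{A+3})}{t\,h^{|\beta|}}\le C\sqrt{\frac{\log n}{nh^{d+2|\beta|}}}.\qquad ∎$$

**Proof of Lemma 3.** (a) Let $y_-$ minimize $\Psi(y)+\lambda\|y-x\|$ over $B$. Suppose $y_-$ is interior. A step of small length $s$ in the direction $-\nabla\Psi(y_-)$ changes the objective by at most $(\lambda-\|\nabla\Psi(y_-)\|)s+o(s)<0$, a contradiction. So $\|y_--x\|=\rho$, and comparison with $y=x$ gives $\Psi(y_-)+\lambda\rho\le\Psi(x)$. The same argument for $-\Psi$ gives $y_+$.

(b) If $\Psi(x)=0$, then $\tilde\Psi(y_-)\le0\le\tilde\Psi(y_+)$. If $\tilde\Psi(x)=0$, then $|\Psi(x)|\le\lambda\rho$, so $\Psi(y_-)\le0\le\Psi(y_+)$. In either case, the intermediate value theorem gives the required zero on the segment $[y_-,y_+]\subset B$. ∎

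**Proof of Theorem 1.** Fix a sample sequence satisfying (3). By (H1) and (H3), $\Psi$ is $\mathcal C^1$ on the open set $(Jf)^{-1}(U)\supset N$.

(i) The set $Q=(\Theta\oplus\delta)\cap N$ is compact. Choose $\eta>0$ such that the compact set $Jf(Q)\oplus\eta$ lies in $U$, and let $L>0$ bound $\|\nabla\varphi\|$ on it. For large $n$, by (3), this set contains the segment from $Jf(x)$ to $J\hat f_{n,h}(x)$ for every $x\in Q$. Hence $\Psi_n$ is continuous on $Q$, and

$$|\Psi_n-\Psi|\le\lambda\rho_n\ \text{ on }Q,\qquad\text{where }\rho_n=LC_0\varepsilon_n/\lambda .$$

On the compact set $\{x\in\Theta:d(x,M)\ge\delta/2\}$, $\Psi$ is continuous and has no zero, so $|\Psi|\ge c$ there for some $c>0$. Take $n$ so large that also $\lambda\rho_n<c$ and $\rho_n\le\delta/2$.

Let $x\in\Theta\cap(M\cup M_n)$. Then $|\Psi(x)|\le\lambda\rho_n<c$, so $d(x,M)<\delta/2$. The closed ball of radius $\rho_n$ about $x$ therefore lies in $Q\subset N$, and Lemma 3(b) applies to it with $\tilde\Psi=\Psi_n$. The ball meets $M_n\cap N$ if $x\in M$, and meets $M$ if $x\in M_n$. So both suprema are at most $\rho_n$. If $M$ is bounded, $N$ is compact and we may take $\Theta=N$.

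(ii) Each $J\hat f_{n,h}$ vanishes at infinity, hence so does the uniform limit $Jf$. Thus $\Psi(x)\to\varphi(0)$ as $\|x\|\to\infty$. By Lemma 3(a), $\Psi$ oscillates by at least $2\lambda\delta$ on every ball of radius $\delta$ centred in $M$. So $M$ is bounded.

Since $Jf$ is bounded and $\varphi$ is uniformly continuous on bounded sets, (3) gives $\|\Psi_n-\Psi\|_\infty\to0$. Under (2), therefore, $M_n\cap\Theta=M_n\cap N$ for large $n$, and (i) gives the rate.

Finally, $\Psi$ is continuous and has no zero on the closed set $\{x:d(x,M)\ge\delta\}$. So (2) holds for bounded $\Theta$ by compactness. For $\Theta=\mathbb R^d$, it holds exactly when the limit $\varphi(0)$ at infinity is nonzero. ∎

**Proof of Corollary 1.** Statement 1 implies 2 because $\varepsilon_n\to0$, and 2 implies 3 because $\delta>0$. Under 3, eventually $M_n=M_n\cap N$, so Theorem 1(i) gives 1. ∎

### A.2. Counterexamples

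Nothing in this subsection is used in the proof of Theorem 1.

**Proof of Proposition 1.** All derivatives of $f$ are bounded. The quantity $n^{-1}h^{-(d+2\ell+2)}\log n$ equals $h^2$ in (a), where $\ell=2$, and $h^3$ in (b), where $\ell=1$. It tends to zero in both cases.

(a) Here $\varphi$ is the identity, $U=\mathbb R$ and $M=\{-1,1\}$. The derivative $\Psi'(x)=(3x-x^3)f(x)$ has no zero on the compact set $M\oplus\frac12$. So the hypotheses hold with $\delta=\frac12$.

Let $Y=\max_{i\le n}X_i$ and $s=2h\sqrt{\log n}$. Let $E_n$ be the event that the other $n-1$ observations lie below $Y-s$. With $F$ the normal distribution function, $Y$ has density $nfF^{n-1}$, so

$$\mathbb P(E_n)=n\int f(y+s)F(y)^{n-1}dy=\mathbb Ee^{-sY-s^2/2}\ge e^{-s\sqrt{2\log n}-s^2/2}\to1 .$$

Here we used Jensen's inequality, the standard bound $\mathbb EY\le\sqrt{2\log n}$ (see, e.g., [12]), and $h\log n\to0$.

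Writing $u_i=(x-X_i)/h$, we have

$$\sqrt{2\pi}\,nh^3\,\hat f_{n,h}''(x)=\sum_{i=1}^n(u_i^2-1)e^{-u_i^2/2}.$$

The function $u^2e^{-u^2/2}$ decreases for $u\ge\sqrt2$. On $E_n$ and for large $n$, the sum at $x=Y$ is therefore at most $-1+4n^{-1}\log n<0$. At $x=Y+2h$, every term is positive. So $M_n$ contains a point beyond $Y$, and $\operatorname{Haus}(M_n,M)\ge Y-1$ on $E_n$. Since $Y\to\infty$ a.s., the claim follows.

(b) Take $Jp=(p,\partial_1p)$ and $U=\{(a_1,a_2):a_1>0\}$. Let $\varphi=a_2/a_1$ on $U$ and $\varphi=1$ elsewhere. Both $f$ and $\hat f_{n,h}$ are positive, and $\Psi(x)=-x_1$. So $M$ is the vertical axis, and the hypotheses and (2) hold with $\lambda=\frac12$ and any $\delta>0$. Moreover,

$$h^2\Psi_n(x)=\frac{\sum_iX_{i1}K_h(x-X_i)}{\sum_iK_h(x-X_i)}-x_1 .$$

Let $\xi_n$ be the first coordinate of the a.s. unique observation with the largest second coordinate. By independence of the coordinates, $\xi_n\sim\mathcal N(0,1)$.

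Fix $n$ and let $x_2\to\infty$. That observation dominates the weights, so $h^2\Psi_n(x)\to\xi_n-x_1$ uniformly for bounded $x_1$. For any $\rho<|\xi_n|$, the ball of radius $\rho$ about $(0,x_2)\in M$ thus misses $M_n$ once $x_2$ is large. Hence $\sup_{x\in M}d(x,M_n)\ge|\xi_n|$ a.s. for every $n$, which proves the claim. ∎
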